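# Coupled Interference Pricing and a Complexity Dichotomy for Discrete Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider distributed power control when the network utility has bad local optima, as it can with Shannon rates or discrete power levels. We present an asynchronous algorithm that runs interference pricing in several commonly numbered slots and smooths interference and prices across them. Its slot-averaged utility approaches the global optimum in two settings, each with at most two channels: any network whose utilities have relative risk aversion in $[1,2]$, and any bipartite network whose utilities have relative risk aversion at most 1. The second includes the weighted sum rate with arbitrary gains. For that objective, a loss of $\varepsilon$ per unit weight requires $O(R^3/\varepsilon^2)$ slots and $O(R^4/\varepsilon^3)$ rounds, where $R$ is the logarithmic dynamic range. These bounds do not otherwise depend on the network. We also classify discrete power control by utility function, permitted interference pattern and number of channels. Every class outside the two settings is NP-hard to approximate within some constant loss per user.

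## I. Introduction

Interference pricing lets wireless users coordinate their powers with little information. In the asynchronous distributed pricing (ADP) algorithm of Huang, Berry and Honig [1], each receiver announces its marginal cost of interference, and each transmitter maximizes its utility less its payments. The algorithm is proved in [1] to reach the global optimum for a class of problems that are concave in the logarithms of the powers, as in [2]. Two cases of evident interest fall outside that class: utilities equal to Shannon rates, and transmitters with finitely many power levels. There the algorithm can stop far from the optimum. This paper asks when pricing can find a globally good allocation without concavity.

Our algorithm runs copies of ADP in a sequence of slots, fixes the two ends of the sequence at opposite extreme power profiles, and replaces interference and prices by moving averages over the slots. We analyze it for networks that satisfy a sign condition, which we call *balance*. Averaged over the slots, the resulting utility is nearly the global maximum (Theorems 1 and 2). The numbers of slots and rounds do not grow with the number of users at a fixed dynamic range. We then show that the condition marks the limit of efficient computation. Among the classes of discrete problems specified by a utility function, a graph of permitted interference and a number of channels, each is either balanced or NP-hard to approximate (Theorem 3).

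Sum-rate maximization is NP-hard in general [3]. Later pricing algorithms [4], weighted MMSE [5] and recent surrogate methods [6] are local methods. Monotonic optimization [7] and Gibbs sampling [8] seek global optima, but have no polynomial time bound. Efficient global solutions are known for two links [9], a single cell [10], and gain matrices satisfying algebraic conditions [11]. We know of no earlier efficient global method, centralized or distributed, for the sum rate of a bipartite network with arbitrary gains.

The idea of coupling copies of a system along a line comes from spatially coupled codes [12]. Our proof borrows the device of shifting a profile by one position from Yedla, Jian, Nguyen and Pfister [13], [14]; see also [15]. Those works treat scalar recursions, or convergence of vector recursions to a known state. Here the optimum is an unknown vector and the updates may be discontinuous. We truncate the profile at the unknown optimum before shifting it, and choose a kernel that makes the error logarithmic in the dynamic range. The sign changes behind balance extend those of [1], whose Hessian calculation already shows supermodularity for risk aversion in $[1,2]$. Our exact centralized result applies submodular minimization [16], [17]. The hardness proof follows the principle that non-submodular interactions encode hard cut problems [18]. An analogous dichotomy for valued constraint problems, with linear programming as the algorithm, is in [19].

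Sect. II presents and analyzes the algorithm for one channel. Sect. III treats multiple channels, Sect. IV gives the classification, and Sect. V concludes.

## II. Single Channel Networks

There are $M$ users, each with one link. Link $j$ chooses a power $p_j$ from a nonempty compact set $\mathcal P_j\subset[0,\infty)$, such as an interval or a finite set, with extreme points $P_j^{\min}$ and $P_j^{\max}$. Its interference plus noise is

$$I_j(p)=n_j+\sum_{i\ne j}h_{ij}p_i,$$

where $n_j>0$, $h_{ij}\ge0$ and $h_{jj}>0$. Let $I_j^{\max}=n_j+\sum_{i\ne j}h_{ij}P_i^{\max}$. The utility of link $j$ is $U_j(p,I)=\theta_ju_j(h_{jj}p/I)$. Here $\theta_j\ge0$, and $u_j$ is twice continuously differentiable on $(0,\infty)$ with $u_j'>0$. If $0\in\mathcal P_j$, we require $u_j$ to be finite and continuous at zero. The problem is

$$F^*=\max_{p_j\in\mathcal P_j\ \forall j}F(p),\qquad F(p)=\sum_jU_j(p_j,I_j(p)).\tag{P1}$$

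The coefficient of relative risk aversion of $u$ is $\rho(\gamma)=-\gamma u''(\gamma)/u'(\gamma)$. Adapting the terms of [1], we call $u$

- *Type I* if $1\le\rho(\gamma)\le2$ for all $\gamma>0$, for example $\ln\gamma$ or $-1/\gamma$;
- *Type II* if $\rho(\gamma)\le1$ for all $\gamma>0$, for example $\ln(1+\gamma)$ or $\gamma^\alpha$ with $\alpha>0$.

Put $\varphi_j(\gamma)=\theta_j\gamma u_j'(\gamma)$ and $\varphi_j(0)=0$. The interference price of link $j$ is

$$C_j(p,I)=-\frac{\partial U_j}{\partial I}=\frac{\varphi_j(h_{jj}p/I)}{I}.$$

Our bounds use two parameters. Choose numbers $\kappa_j$ and an integer $R\ge1$ such that, for all $j$, $p\in\mathcal P_j$ and $I\in[n_j,I_j^{\max}]$,

$$I\,C_j(p,I)\le\kappa_j,\qquad \ln\frac{I_j^{\max}}{n_j}\le R,\qquad U_j(P_j^{\max},I)-U_j(P_j^{\min},I)\le\kappa_jR.\tag{1}$$

Let $\Theta=\sum_j\kappa_j$. For Shannon rates we may take $\kappa_j=\theta_j$ and $R=\lceil\ln(1+\mathrm{SNR}+\mathrm{INR})\rceil$, where SNR and INR are the largest signal-to-noise and total interference-to-noise ratios. For logarithmic utilities we may also take $\kappa_j=\theta_j$.

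To see how ADP fails, consider Shannon rates in a star with $m$ leaves. Weights, noise and direct gains equal 1, powers lie in $[0,1]$, and the gains between the hub and each leaf equal 2. If only the hub transmits, its price is $1/2$ and the other prices are zero. A leaf would pay 1 per unit of power for a marginal utility of at most $1/3$, so this profile is a fixed point. Its sum rate is $\ln2$, whereas the leaves alone achieve $m\ln2$.

Call a network *balanced* if its links can be given signs $\sigma_j,\tau_j\in\{\pm1\}$ such that

1. $\sigma_i=\tau_j$ whenever $i\ne j$ and $h_{ij}>0$;
2. for each $j$, either $u_j$ is Type I and $\tau_j=\sigma_j$, or $u_j$ is Type II and $\tau_j=-\sigma_j$.

Every network with Type I utilities is balanced, with all signs positive. A network with Type II utilities is balanced if it is *bipartite*, meaning that its users form two groups and interfere only across groups. An example is a pair of systems that share a band, each of which has eliminated its internal interference.

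Write $p\preceq p'$ if $\sigma_jp_j\le\sigma_jp_j'$ for all $j$, and let $\wedge,\vee$ be the meet and join in this order. The feasible profiles form a lattice with least element $p^\bot$ and greatest element $p^\top$. Define signed variables and utilities by

$$x_j=\sigma_jp_j,\qquad X_j=\tau_jI_j=\tau_jn_j+\sum_{i\ne j}h_{ij}x_i,\qquad W_j(x,X)=U_j(\sigma_jx,\tau_jX).$$

*Lemma 1:* In a balanced network, $\partial W_j/\partial X=-\tau_jC_j$ is nondecreasing in both $x$ and $X$. Thus $W_j$ is convex in $X$ and has increasing differences in $(x,X)$.

*Proof:* We have $\varphi_j'=\theta_ju_j'(1-\rho)$ and $(\gamma\varphi_j)'=\varphi_j(2-\rho)$. For $p>0$, $C_j=\gamma\varphi_j(\gamma)/(h_{jj}p)$, so $C_j$ is nonincreasing in $I$ for both types. It is nonincreasing in $p$ for Type I and nondecreasing in $p$ for Type II. Condition 2 gives the stated signs. ■

Monotonicity alone does not repair ADP. Take two of the stars above, with their hubs in opposite groups. Then both $p^\bot$ and $p^\top$ are fixed points, and each loses almost half of the optimal sum rate when $m$ is large.

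### A. Coupled ADP (CADP) Algorithm

Fix an integer $w\ge1$ and let $S=4w^2R$. A *schedule* is a sequence of feasible profiles $(p^s)_{s\in\mathbb Z}$ with $p^s=p^\bot$ for $s\le0$ and $p^s=p^\top$ for $s>S$. Slots $1,\dots,S$ are *active* and carry data. The others enter only through the two measurements $I_j(p^\bot)$ and $I_j(p^\top)$. A sequence of profiles is *ordered* if $p^s\preceq p^{s+1}$ for all $s$.

For a bounded sequence $f$, define the moving average

$$\bar f^s=\sum_{k\in\mathbb Z}a_kf^{s+k},\qquad a_k=\frac{\lambda^{|k|}}{2w+1},\qquad\lambda=\frac{w}{w+1}.$$

The weights sum to one. Write $I_j^s=I_j(p^s)$. The *surplus* of link $j$ from using power $y$ in slot $s$ is

$$U_j(y,\bar I_j^s)-y\sum_{k\ne j}h_{jk}\bar\pi_k^s,\qquad\text{where }\pi_k^s=C_k(p_k^s,\bar I_k^s)\text{ for }s\in\mathbb Z.\tag{2}$$

Without the bars, this is the surplus used by ADP. The algorithm is shown in Fig. 1.

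> **(1) Initialization.** Set $p^s=p^\bot$ in all active slots, and announce the prices of this schedule as in step 3.
>
> **(2) Power update.** In every active slot, a user chooses the $\preceq$-least maximizer of its surplus.
>
> **(3) Price update.** Receiver $j$ computes $\pi_j^s$ from (2) and announces $\bar\pi_j^1,\dots,\bar\pi_j^S$.

*Fig. 1. The CADP algorithm.*

As in [1], a user needs its own utility and direct gain, its aggregate interference, its outgoing gains and the prices. It must also know its sign, the parameters $w,S$, and the common numbering of the slots.

Steps 2 and 3 may occur in any order and may use outdated information. We require only that a node use one version of another node's schedule or prices for all slots, and never return to an older version. A *round* is a period in which every receiver, and then every user, updates from information no older than the start of the period. Its length is arbitrary.

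### B. Convergence Analysis of CADP Algorithm

*Theorem 1:* In a balanced network, at every time after $8w^3R$ rounds, the CADP schedule satisfies

$$\frac1S\sum_{s=1}^SF(p^s)\ \ge\ F^*-\frac{10\,\Theta R}{w}.$$

Moreover, every ordered fixed point of the updates satisfies this bound with 8 in place of 10.

The left side uses the actual interference in each slot, so it is the utility delivered by time sharing. For $0<\varepsilon\le1$, the choice $w=\lceil10R/\varepsilon\rceil$ gives a loss of at most $\varepsilon\Theta$ with $O(R^3/\varepsilon^2)$ slots and $O(R^4/\varepsilon^3)$ rounds. No slot exceeds $F^*$, so at least half of the slots are individually within $2\varepsilon\Theta$ of it.

We make no claim about a slot specified in advance. For comparison, without shared randomness, even vertex cover in 2-colored graphs of degree three has no constant-round approximation scheme [20].

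The proof uses three lemmas. For a schedule $p$, evaluate the surpluses (2) with the true interference and prices of $p$. Let $G^+(p)$ be the sum, over users and active slots, of the largest gain in surplus available by moving upward in the order $\preceq$. Define $G^-(p)$ in the same way for downward moves. Let $\mathcal B(p)$ be the schedule of least best responses.

*Lemma 2:* Under CADP the schedule is always ordered, is nondecreasing in time, and satisfies $G^-(p)=0$. If $p(t)$ is the schedule after $t$ rounds, then $p(t)\preceq\mathcal B(p(t))\preceq p(t+1)$.

The next lemma converts unilateral optimality into a comparison with an arbitrary profile. For an ordered sequence $q$ of feasible profiles, put

$$D_r(q)=\sum_j\kappa_j\sum_ka_k\left|\ln I_j(q^{r+k})-\ln I_j(q^r)\right|.$$

Each sequence $\ln I_j(q^s)$ is monotone with range at most $R$, and $\sum_k|k|a_k\le w+1$. Hence

$$\sum_rD_r(q)\le2\Theta wR.\tag{3}$$

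*Lemma 3:* Let $p$ be an ordered schedule. There are numbers $e_r^+,e_r^-$, depending only on $p$, with

$$\frac1S\sum_{r=1}^Se_r^\pm\le\frac{2\Theta R}{w}+\frac{6\Theta wR^2}{S},\tag{4}$$

such that for every feasible profile $z$ and every active slot $r$,

$$F(z)\le F(z\wedge p^r)+G^+(p)+e_r^++D_r(z\wedge p),\tag{5}$$

$$F(z)\le F(z\vee p^r)+G^-(p)+e_r^-+D_r(z\vee p).\tag{6}$$

Here $z\wedge p$ and $z\vee p$ are formed slot by slot.

*Lemma 4:* $\sum_{t\ge0}G^+(p(t))\le4\Theta SR$.

These lemmas are proved in Appendices A–C.

*Proof of Theorem 1:* Let $T=8w^3R=2wS$. By Lemma 4, some $p=p(t)$ with $t<T$ has $G^+(p)\le2\Theta R/w$. Let $\hat p$ be the schedule at any time after round $T$. Then $\hat p\succeq p$ and $G^-(\hat p)=0$.

Let $z$ be optimal and put $z_r=z\wedge p^r$, so that $z_r\preceq\hat p^r$. Apply (5) to $z$ and $p$, and (6) to $z_r$ and $\hat p$. For every $s$, the profile $z_r\vee\hat p^s$ lies between $\hat p^s$ and $\hat p^r$. Therefore $D_r(z_r\vee\hat p)\le D_r(\hat p)$, and

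$$F^*\le F(\hat p^r)+G^+(p)+\big[e_r^+(p)+D_r(z\wedge p)\big]+\big[e_r^-(\hat p)+D_r(\hat p)\big].$$

By (3), (4) and $S=4w^2R$, each bracket averages over $r$ to at most $4\Theta R/w$. This proves the first claim. For an ordered fixed point, take $\hat p=p$ and use $G^+=G^-=0$. ■

The theorem also gives a guarantee for networks that are only approximately bipartite.

*Corollary 1:* Consider Shannon rates in an arbitrary network whose users are split into two groups. Let $\nu_j$ be the largest possible interference at receiver $j$ from its own group. Run CADP with that interference replaced by the constant $\nu_j$. After $8w^3R$ rounds, the slot-averaged weighted sum rate is at least

$$F^*-\sum_j\theta_j\left[\frac{10R}{w}+\ln\left(1+\frac{\nu_j}{n_j}\right)\right].$$

*Proof:* The modified network is bipartite. The replacement multiplies $I_j$ by a factor between 1 and $1+\nu_j/n_j$. At every profile it therefore lowers $F$ by an amount between 0 and $\sum_j\theta_j\ln(1+\nu_j/n_j)$. Apply Theorem 1. ■

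## III. Multi-channel Networks

With $K$ orthogonal channels, each user owns one link on each channel, and links on different channels do not interfere. Indices $i,j,k$ now range over links, and the definitions of $F$, $\kappa_j$ and $R$ are unchanged. User $m$ has a total power budget $B_m$, which we assume can be met. The problem becomes

$$\max F(p)\quad\text{subject to}\quad p_j\in\mathcal P_j\ \ \forall j,\qquad\sum_{j\text{ owned by }m}p_j\le B_m\ \ \forall m.\tag{P2}$$

In the power update, a user maximizes the sum of its links' surpluses subject to its budget, separately in each slot. No power prices are needed.

For $K=2$, call the network *balanced* if conditions 1 and 2 hold and the two links of each user have opposite signs $\sigma$. Reversing all signs on the second channel, as in [1], shows that this covers all networks with Type I utilities and all bipartite networks with Type II utilities.

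*Theorem 2:* Theorem 1 holds for Problem P2 in every balanced network with two channels.

*Proof:* Let $(p_1,p_2)$ and $(p_1',p_2')$ satisfy a user's budget. Their meet and join each take the smaller power on one link and the larger on the other. If, say, $p_2\ge p_2'$, then $\min(p_1,p_1')+\max(p_2,p_2')\le p_1+p_2$. So each user's feasible set is a compact sublattice. Appendices A–C are written for this setting, and the proof of Theorem 1 is unchanged. ■

The next section shows that the restriction to two channels is necessary for discrete powers, unless P = NP.

## IV. Complexity Results

With finitely many power levels, a central controller can solve balanced networks exactly.

*Proposition 1:* In a balanced network with $K\le2$ and finite sets $\mathcal P_j$, an optimal profile can be found with a number of utility evaluations, arithmetic operations and comparisons that is polynomial in $\sum_j|\mathcal P_j|$.

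*Proof:* By Lemma 1, each term $W_j(x_j,X_j)$ has increasing differences in every pair of signed powers. Hence $F$ is supermodular. Represent a profile by the set of pairs $(j,P)$ with $P\in\mathcal P_j$ and $\sigma_jP\le\sigma_jp_j$. The feasible sets are closed under union and intersection. The smallest feasible set containing a given pair, if there is one, is found by inspecting each user's choices separately. A submodular function, here $-F$, can be minimized over a family described in this way in strongly polynomial time [16]. ■

For Shannon rates in a bipartite network with $\mathcal P_j=[0,P_j^{\max}]$, this gives a polynomial approximation scheme. Round each power down to a geometric grid of ratio $1+\varepsilon$, or to zero if $h_{jj}p_j/n_j<\varepsilon$. Interference can only fall, so each rate falls by at most $\varepsilon$. The grid has $O((R+\ln(1/\varepsilon))/\varepsilon)$ levels.

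To state the converse, fix a twice continuously differentiable $u$ with $u'>0$, an integer $K\ge1$, and a graph $\Gamma$ with at least one edge. Loops are allowed. Let $\mathrm{PC}(u,\Gamma,K)$ be Problem P2 with the following restrictions:

- $u_j=u$ for every link, and the power sets are finite and positive;
- each user is assigned to a vertex of $\Gamma$, and two users may interfere only if their vertices are adjacent.

A single loop permits all networks. A single edge permits the bipartite networks.

*Theorem 3:*

(a) Suppose that $K\le2$, and that either $u$ is Type I, or $u$ is Type II and $\Gamma$ is bipartite. Then every instance of $\mathrm{PC}(u,\Gamma,K)$ is balanced. For each $\varepsilon\in(0,1]$, CADP attains a slot-averaged utility of at least $F^*-\varepsilon\Theta$ in $O(R^4/\varepsilon^3)$ rounds, and Proposition 1 applies.

(b) In every other case there is an $\varepsilon>0$ for which finding a profile with utility at least $F^*-\varepsilon M$ is NP-hard. This holds even with two power levels, bounded interference degree, gains from a fixed finite set, and weights in $\{0,1\}$, all equal to 1 when $K=1$.

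Part (a) collects the preceding results. Part (b) is proved in Appendix D. Its instances have $R=O(1)$ and $\Theta=O(M)$, so the two parts concern the same accuracy. In particular, unless P = NP, the interval $[1,2]$ and the limit of two channels, which arose in [1] as sufficient conditions for supermodularity, are exactly the conditions for tractability of discrete power control on arbitrary networks.

## V. Conclusions

Smoothing interference and prices across slots turns ADP into a global approximation method on balanced networks. The method remains asynchronous, uses the same local channel information, and covers continuous or discrete powers. Within the discrete classes of Sect. IV, no polynomial-time algorithm can give such a guarantee on any further class, unless P = NP.

The cost is that each link announces $S$ prices instead of one. Our worst-case constants are large, and we have not tested how few slots suffice in practice. The best possible dependence on $\varepsilon$ and $R$ remains open.

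## Appendix

### A. Proof of Lemma 2

Put $b_j^s=-\tau_j\pi_j^s$, which is $\partial W_j/\partial X$ at $(x_j^s,\bar X_j^s)$. By condition 1, a user's surplus from signed powers $(y_j)$ is

$$\sum_{j\text{ owned by the user}}\Big[W_j(y_j,\bar X_j^s)+y_j\sum_{k\ne j}h_{jk}\bar b_k^s\Big].\tag{7}$$

This function is separable in $y$. By Lemma 1 it has increasing differences between $y$ and the inputs $(\bar X^s,\bar b^s)$. On a compact sublattice it therefore has a least maximizer, which is nondecreasing in the inputs [21, Sect. 2.8]. Also by Lemma 1, $\bar b_j$ is a nondecreasing function of the signed power schedules used to compute it.

Averaging preserves monotonicity in $s$, and the same rules are applied in each slot. By induction over updates, every version of $x_j$ and $\bar b_j$ is nondecreasing in $s$.

A user's first update cannot move below $p^\bot$. Every other update uses versions at least as recent as those behind the value it replaces. A second induction shows that all versions are nondecreasing in time.

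It follows that the inputs used in any update are at most the true inputs of the current schedule. A user's current choice in a slot is thus either its least feasible point or its least best response to smaller inputs. Increasing differences give $G^-(p)=0$, and monotonicity gives $p\preceq\mathcal B(p)$. During round $t+1$ each user updates with inputs at least as large as the true inputs of $p(t)$. Hence $\mathcal B(p(t))\preceq p(t+1)$. ■

### B. Proof of Lemma 3

We prove (5). Reversing all signs and replacing $s$ by $S+1-s$ then gives (6). Write $\Delta f^s=f^{s+1}-f^s$.

*Step 1: a path from $z\wedge p^r$ to $z$.* Let $q^s$ be the signed powers of $z\wedge p^s$, and let $Y_j^s=\tau_jI_j(z\wedge p^s)$. Taking a minimum with a fixed number cannot enlarge an increment, so

$$q^s\le x^s,\qquad\bar Y^s\le\bar X^s,\qquad0\le\Delta Y^s\le\Delta X^s.\tag{8}$$

Define $H^s=\sum_jW_j(q_j^s,\bar Y_j^s)$. Since $p^s=p^\top$ for $s>S$, we have $H^s\to F(z)$ as $s\to\infty$.

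Fix $s\ge r$ and consider the feasible upward deviation $y=x^s\vee q^{s+1}$. If $\Delta q_j^s>0$, then $q_j^s=x_j^s$ and $y_j=q_j^{s+1}$. Otherwise $y_j=x_j^s$. In both cases $y_j-x_j^s=\Delta q_j^s$. Increasing differences, (8) and (7) give

$$\begin{aligned}\sum_j\big[W_j(q_j^{s+1},\bar Y_j^s)-W_j(q_j^s,\bar Y_j^s)\big]&\le\sum_j\big[W_j(y_j,\bar X_j^s)-W_j(x_j^s,\bar X_j^s)\big]\\&\le g^s-\sum_j\bar b_j^s\,\Delta Y_j^s.\end{aligned}$$

Here $g^s$ is the contribution of slot $s$ to $G^+(p)$. For $s>S$ we have $\Delta q^s=0$ and take $g^s=0$. Next, convexity in $X$, Lemma 1 and (8) give

$$W_j(q_j^{s+1},\bar Y_j^{s+1})-W_j(q_j^{s+1},\bar Y_j^s)\le b_j^{s+1}\Delta\bar Y_j^s.$$

Adding these inequalities and summing over $s\ge r$,

$$F(z)-H^r\le G^+(p)+\sum_j\sum_{s\ge r}\big[b_j^{s+1}\Delta\bar Y_j^s-\bar b_j^s\Delta Y_j^s\big].\tag{9}$$

The series converge absolutely, because $b_j$ is bounded and $\Delta Y_j$ has finite support.

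To compare $H^r$ with $F(z\wedge p^r)$, let $J_j^s=I_j(z\wedge p^s)$. By (1) and Jensen's inequality,

$$H^r-F(z\wedge p^r)\le\sum_j\kappa_j\big(\ln J_j^r-\ln\bar J_j^r\big)^+\le D_r(z\wedge p).\tag{10}$$

*Step 2: the payments cancel.* Fix $j$ and omit it from the notation. Averaging commutes with $\Delta$, so the inner sum in (9) equals

$$\sum_{s\ge r}\Delta b^s\Delta\bar Y^s+\sum_{s\ge r}\sum_{l\in\mathbb Z}a_{s-l}\big(b^s\Delta Y^l-b^l\Delta Y^s\big).$$

The kernel is symmetric, so the terms with $l\ge r$ cancel in pairs. By (8), what remains is at most $A+E_r$, where

$$A=\sum_{s\in\mathbb Z}|\Delta\pi^s|\,|\Delta\bar I^s|,\qquad E_r=\sum_{s\ge r>l}a_{s-l}\big(\pi^s|\Delta I^l|+\pi^l|\Delta I^s|\big).$$

Neither quantity depends on $z$. Let $e_r^+$ be the sum of $A+E_r$ over the links. Then (9) and (10) prove (5).

*Step 3: the error bounds.* Adjacent kernel weights differ by a factor $1+1/w$. Therefore

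$$|\Delta\bar I^s|\le\frac1w\min(\bar I^s,\bar I^{s+1}).\tag{11}$$

Since $b^s$ and $\bar X^s$ are nondecreasing, $\pi^s$ and $\bar I^s$ are monotone in opposite directions. To bound $A$, we may reverse the index and assume that $\bar I^s$ is nondecreasing. Then

$$(\pi^s-\pi^{s+1})\bar I^s=\pi^s\bar I^s-\pi^{s+1}\bar I^{s+1}+\pi^{s+1}\Delta\bar I^s.$$

By (1), $0\le\pi^s\bar I^s\le\kappa$ and $\pi^{s+1}\Delta\bar I^s\le\kappa\,\Delta\ln\bar I^s$. Summing and using (11),

$$A\le\kappa(1+R)/w\le2\kappa R/w.$$

For the other term,

$$\sum_rE_r\le\sum_{s,l}|s-l|\,a_{s-l}\,\pi^s|\Delta I^l|.$$

Let $L=(w+1)R$, so that $\lambda^L\le e^{-R}$, and use $|s-l|\le L+(|s-l|-L)^+$. Because $I^l$ is monotone, $\sum_la_{s-l}|\Delta I^l|=|\Delta\bar I^s|$. By (1) and (11), the first part contributes

$$L\sum_s\pi^s|\Delta\bar I^s|\le2L\kappa\sum_s|\Delta\ln\bar I^s|\le2L\kappa R.$$

For the second part, we have $\pi^s\le\kappa/n$, $\sum_l|\Delta I^l|\le ne^R$, and

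$$\sum_k(|k|-L)^+a_k=\lambda^L\sum_k|k|a_k\le e^{-R}(w+1).$$

It therefore contributes at most $\kappa(w+1)$. Altogether $\sum_rE_r\le\kappa(w+1)(2R^2+1)\le6\kappa wR^2$. Summing over links gives (4). ■

### C. Proof of Lemma 4

Let $y(t)=\mathcal B(p(t))$, in unsigned powers. By Lemma 2, $G^+(p(t))$ is the total gain in surplus from replacing $p(t)$ by $y(t)$ with the inputs held fixed. We split this gain among the links.

If $\sigma_j=+1$, the power and the payment both rise, so the gain is at most the increase in $U_j$. For a fixed slot, the intervals $[p_j^s(t),y_j^s(t)]$ have disjoint interiors as $t$ varies. By Lemma 1, the increase of $U_j(\cdot,I)$ on each of them is largest at one common endpoint of $[n_j,I_j^{\max}]$. By (1), these increases sum to at most $\kappa_jR$. Such links contribute at most $\Theta SR$ in total.

If $\sigma_j=-1$, the power and the utility both fall, so the gain is at most the reduction in payment. Also $y_j^s(t)\ge p_j^s(t+1)$. These links are exactly the possible interferers of the receivers with $\tau_k=-1$. Their total gain at round $t$ is therefore at most

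$$\begin{aligned}\sum_{k:\tau_k=-1}\sum_{s\in\mathbb Z}\bar\pi_k^s(t)\big[I_k^s(t)-I_k^s(t+1)\big]&=\sum_{k:\tau_k=-1}\sum_{s\in\mathbb Z}\pi_k^s(t)\big[\bar I_k^s(t)-\bar I_k^s(t+1)\big]\\&\le\sum_{k:\tau_k=-1}\kappa_k\sum_{s\in\mathbb Z}\ln\frac{\bar I_k^s(t)}{\bar I_k^s(t+1)}.\end{aligned}$$

The logarithms telescope in $t$ to at most $R$ in each slot. At distance $d\ge1$ from the active slots, $\bar I_k^s$ changes by at most $\lambda^dI_k^{\max}$ in total, so they also sum to at most $e^R\lambda^d$. With $L=(w+1)R$, the inactive slots contribute at most $2(LR+w)\le6wR^2$ for each $k$. Hence

$$\sum_tG^+(p(t))\le\Theta(2SR+6wR^2)\le4\Theta SR.\qquad\blacksquare$$

### D. Proof of Theorem 3(b)

Maximum cut is APX-hard on cubic graphs [22]. Thus, for some $\varepsilon_0>0$, it is NP-hard to find a cut within $\varepsilon_0n$ edges of the maximum in an $n$-vertex cubic graph. We reduce from this problem.

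All links have noise 1 and power levels $\{1,1+\delta\}$, which we encode by spins $\xi_j=-1,+1$. Each user has budget $K+\delta$, so at most one of its links is at high power. The links named below have weight 1. All others have weight 0 and no cross gains.

A *monitor* is a user whose only weighted link interferes with no one. Setting that link to high power is always best, so we assume this is done. The other weighted links are *variables*.

*Gadgets.* We join two variables $i,j$ on one channel in either of two ways.

- *Direct gadget.* Link $j$ has direct gain $g$ and hears only link $i$, with gain $h$. The mixed derivative of $u(gp_j/(1+hp_i))$ in $p_i,p_j$ has the sign of $\rho-1$.
- *Monitor gadget.* A monitor with direct gain $g$ hears only $i$ and $j$, each with gain $h$. The mixed derivative of its utility has the sign of $2-\rho$.

Choose a rational $g$ at which the required sign is strict. For small rational $\delta$ and $h$, this sign is constant on the relevant SINR range. The gadget then contributes $J\xi_i\xi_j$, with $J$ of that sign, plus linear and constant terms. We call the gadget *positive* or *negative* accordingly. Variables that hear no one have direct gain 1.

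*Linear terms.* Each variable below lies in at most three gadgets and hears at most one link. Fix $\delta$. As $h\to0$, the coefficient of $\xi_j$ in link $j$'s own utility tends to a positive limit, and all other coefficients involving $\xi_j$ tend to zero. We can therefore fix $f>0$ and $h$ so that the former is at least $4f$, while the latter have total absolute value below $f$.

An extra monitor that hears only $j$ lowers the coefficient of $\xi_j$. The amount is positive, is continuous in the cross gain, and tends to zero with that gain. A bounded number of such monitors, with rational gains, can thus bring the coefficient within any prescribed $\eta>0$ of either $0$ or $2f$. Only finitely many local configurations occur, so all gains come from a fixed finite set. These monitors are leaves of the interference graph, so they can be placed in $\Gamma$ once the other users are placed.

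*The case $K\le2$.* Use only the first channel, and set all linear coefficients near 0. Create a variable for each vertex. Replace each edge by a path of gadgets through new variables, as follows. Since $u$ is not Type I, one of three cases applies.

1. If $\rho>2$ somewhere, use one negative monitor gadget. The path has length 2 in the interference graph.
2. If $\rho<1$ somewhere and $\rho>1$ elsewhere, use a negative direct gadget, then a positive direct gadget, then a positive monitor gadget. The path has length 4.
3. Otherwise $u$ is Type II and $\rho<1$ somewhere. Then $\Gamma$ is not bipartite, so it has a closed walk of odd length $\ell\ge3$. Use $\ell-2$ negative direct gadgets and then a positive monitor gadget. The path has length $\ell$.

In each direct gadget, the listener is the next new variable on the path. In cases 1 and 2 the network is bipartite and fits on any edge of $\Gamma$. In case 3, place all original vertices at the start of the closed walk and run each path around it.

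The product of the coefficients $J$ on a path is negative. Let $J_0$ be their smallest absolute value. The best total of the path's quadratic terms is $\sum|J|$ if its end spins differ, and $\sum|J|-2J_0$ if they agree.

*The case $K\ge3$.* A positive gadget always exists: the direct gadget if $\rho>1$ somewhere, and the monitor gadget otherwise. In this paragraph superscripts denote channels. Each vertex $v$ becomes a user with variables $v^1,v^2$. For each edge $vv'$, add three users with variables $\{a^2\}$, $\{b^2,b^3\}$ and $\{c^3,c^1\}$. Place positive gadgets on the pairs

$$(v^2,a^2),\qquad(a^2,b^2),\qquad(b^3,c^3),\qquad(v'^1,c^1).$$

If direct gadgets are used, the second link of each pair is the listener. Each edge becomes a path of 4 or 8 edges between users, so the network is bipartite.

Set the linear coefficient near $2f$ for every variable whose user has two variables, and near 0 for the rest. Take $\eta<f$. If a user has two variables and both are low, raising one increases $F$. So we may assume that exactly one is high. The two spins are then opposite, and their linear terms cancel up to $2\eta$. All four pairs can have equal spins exactly when $v^2$ and $v'^2$ differ. Otherwise at least one pair disagrees, and any single pair can be chosen to do so. The loss is again $2J_0$.

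*Conclusion.* Let $N=O(n)$ be the number of variables. In both cases, the best utility consistent with a given cut is within $\eta N$ of

$$\text{constant}+2J_0\cdot(\text{size of the cut}).$$

A profile within $\varepsilon M$ of $F^*$ therefore yields a cut within $(\varepsilon M+2\eta N)/(2J_0)$ of the maximum. Since $M=O(n)$, this is below $\varepsilon_0n$ for small enough constants $\eta$ and $\varepsilon$. ■
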